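# INTERLEAVED ARMS AND THE LEARNING COMPONENT OF THE GITTINS INDEX

Claude

*Autonomous unpublished manuscript*

Gittins and Wang proved that, of two Bernoulli arms with beta priors and the same expected immediate reward, the one about which less is known has the strictly larger dynamic allocation index. We derive their theorem directly from the definition of the index. The better known arm is a random interleaving of the less well known arm with a second, independent arm, and interrupting an arm cannot raise its reward rate. The proof uses no induction, dynamic programming or convexity, and gives an explicit bound on the fall in the learning component. A short proof is also given of their companion theorem for continuous distributions.

*Key words and phrases.* Dynamic allocation index, Gittins index, multiarmed bandit, Pólya urn, target processes.

**1. Introduction.** A pull on an arm of a Bayesian bandit yields both a reward and information about later rewards. Under geometric discounting a single number accounts for the two: it is optimal always to pull an arm whose dynamic allocation index is greatest [Gittins and Jones (1974)]. Gittins and Wang (1992), cited below as GW, call the excess of this index over the expected immediate reward the *learning component*, and show that it falls as information accumulates. Our purpose is to give a simpler proof.

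Let an arm start in the state $x=x_0$ and be in the state $x_t$ after the observations $X_1,\dots,X_t$. Write $r(x)$ for the expected reward from one pull in the state $x$, and $a$ for the discount factor. The index is defined by

$$
R_\tau=E\sum_{t=0}^{\tau-1}a^t r(x_t),\qquad W_\tau=E\sum_{t=0}^{\tau-1}a^t,\qquad \nu(x)=\sup_{\tau\ge1}\frac{R_\tau}{W_\tau}. \tag{1}
$$

The supremum is over stopping times, possibly infinite, for which the sums converge absolutely in mean. We need no property of the index beyond (1).

A *Bernoulli process from* $(\alpha,n)$, where $0<\alpha<n$, consists of conditionally independent 0–1 trials whose success probability $\theta$ has the beta$(\alpha,n-\alpha)$ distribution. The rewards are the observations. Theorem 2 of GW says that $\nu(\alpha,n)$ is strictly increasing in the mean $\alpha/n$ for fixed $n$, and strictly decreasing in $n$ for a fixed mean.

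The proof in GW is an induction on finite-horizon indices. It combines a characterization of the optimal stopping time with a recursively constructed coupling, and ends with a passage to the limit and a further estimate for strictness. Yu (2011a, b) treats Dirichlet and exponential family bandits with general discount sequences. He uses two backward inductions, one to show that the value function is convex and one to compare prior weights by means of the convex order. In the limit this gives weak monotonicity of the index in $n$. Bayraktar and Wang (2026) establish convexity and convex order results of this kind for nonconjugate priors. Closest in spirit to our argument is that of Yao (2006), who simulates one normal arm from another by adding noise and changing the scale. No change of scale is available for Bernoulli arms.

In Section 2 we simulate one Bernoulli arm from another by inserting extra observations. The two ingredients are familiar in other settings, and each is proved here in a few lines. Lemma 1 is the sequential form of the fact that a Dirichlet distribution on a two-way table factorizes both by rows and by columns [e.g., see Geiger and Heckerman (1997)]. Lemma 2 is a strict form of the principle that delays do not help an arm, which underlies the proofs of the index theorem by Varaiya, Walrand and Buyukkoc (1985) and Weber (1992). What appears to be new is their combination.

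Section 3 proves Theorem 3 of GW, on continuous distributions. There we keep their coupling, but need neither their induction nor an optimal stopping time. Section 4 records a further consequence of the two lemmas.

**2. Bernoulli reward processes.** In this section $0<a<1$, as is necessary for strict monotonicity in $n$. All sums then converge absolutely, and $W_\tau\le1/(1-a)$. If $Y$ is a Bernoulli process with index $\lambda$, then (1) gives

$$
E\sum_{k=1}^{N}a^{k-1}(Y_k-\lambda)\le0 \tag{2}
$$

for every stopping time $N\ge0$ of $Y$.

Put $(z)_k=z(z+1)\cdots(z+k-1)$ and $(z)_0=1$. By the beta integral, a Bernoulli process from $(\alpha,n)$ begins with a given string of $s$ ones and $f$ zeros with probability

$$
(\alpha)_s\,(n-\alpha)_f\,/\,(n)_{s+f}. \tag{3}
$$

For auxiliary processes we also allow $\alpha=0$ and $\alpha=n$, when (3) describes a constant sequence.

Take a table of numbers $w_{ij}\ge0$ $(i,j=0,1)$ with positive row sums $w_{i\cdot}$, positive column sums $w_{\cdot j}$ and total $n$. Let $M$, $Y$ and $Z$ be independent Bernoulli processes from $(w_{1\cdot},n)$, $(w_{11},w_{1\cdot})$ and $(w_{01},w_{0\cdot})$, respectively. Define the *interleaved process* $X$ by

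$$
X_t=\begin{cases}\text{the first unused term of }Y,&\text{if }M_t=1,\\ \text{the first unused term of }Z,&\text{if }M_t=0.\end{cases}
$$

LEMMA 1. *$X$ is a Bernoulli process from $(w_{\cdot1},n)$, and $E(M_t\mid X_1,\dots,X_t)=w_{1j}/w_{\cdot j}$ on $\{X_t=j\}$.*

PROOF. Consider a string of $t$ pairs in which $(i,j)$ occurs $k_{ij}$ times. Applying (3) to $M$, $Y$ and $Z$, we find that $(M_1,X_1),\dots,(M_t,X_t)$ equals this string with probability

$$
\frac{\prod_i(w_{i\cdot})_{k_{i0}+k_{i1}}}{(n)_t}\;\prod_i\frac{(w_{i0})_{k_{i0}}(w_{i1})_{k_{i1}}}{(w_{i\cdot})_{k_{i0}+k_{i1}}}
=\frac{\prod_{i,j}(w_{ij})_{k_{ij}}}{(n)_t}.
$$

Exchanging $M$ and $X$ therefore has the same effect on their joint law as transposing the table. By construction, $M$ is a Bernoulli process from $(w_{1\cdot},n)$, and $E(X_t\mid M_1,\dots,M_t)=w_{i1}/w_{i\cdot}$ on $\{M_t=i\}$. The lemma is the transpose of this statement. □

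LEMMA 2. *Suppose that $Y$ has mean $p\in(0,1)$ and index $\lambda$. Then $\delta=(1-a)(\lambda-p)P(M_1=1,M_2=0)$ is positive, and for every stopping time $\tau\ge1$ of $X$,*

$$
E\sum_{t=1}^{\tau}a^{t-1}M_t(X_t-\lambda)\le-\delta .
$$

PROOF. The stopping time $1+Y_1$ gives $E\sum_{k\le1+Y_1}a^{k-1}(Y_k-p)=a\operatorname{Cov}(Y_1,Y_2)>0$. Hence $\lambda>p$ and $\delta>0$.

Let $T_k$ be the time of the $k$th one in $M$, so that $X_{T_k}=Y_k$. The delay $T_k-k$ is nondecreasing in $k$. With $U$ uniform on $(0,1)$ and independent of everything else, we may therefore define $N$ by

$$
\{N\ge k\}=\{T_k\le\tau,\ U\le a^{T_k-k}\},\qquad k\ge1 .
$$

Averaging over $U$,

$$
E\sum_{k=1}^{N}a^{k-1}(Y_k-\lambda)=E\sum_{k:\,T_k\le\tau}a^{T_k-1}(Y_k-\lambda)=E\sum_{t=1}^{\tau}a^{t-1}M_t(X_t-\lambda).
$$

Now condition on $(M,Z,U)$, which is independent of $Y$. The event $\{T_k\le\tau\}$ is decided by the observations before time $T_k$, and thus by $Y_1,\dots,Y_{k-1}$. So $N$ is a stopping time of $Y$, and by (2) the first sum has conditional expectation at most $0$. On $\{M_1=1,M_2=0,U>a\}$ we have $N=1$, and the conditional expectation is $p-\lambda$. This event contributes $-\delta$. □

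THEOREM 1 (GW, Theorem 2). *If $(\alpha,n)$ and $(\alpha',n')$ are distinct states with $\alpha/n\le\alpha'/n'$ and $n\ge n'$, then $\nu(\alpha,n)<\nu(\alpha',n')$.*

PROOF. By passing through the state $(\alpha n'/n,n')$, we may assume either that the means are equal or that $n=n'$. In each case we choose a table for which, by Lemma 1, $X$ starts from $(\alpha,n)$. Let $\tau\ge1$ be any stopping time of $X$, and let $\lambda=\nu(\alpha',n')$.

(i) *Suppose $\alpha/n=\alpha'/n'=p$ and $n>n'$.* Let $Y$ start from $(pn',n')$ and $Z$ from $(p(n-n'),n-n')$. The rows of the table are proportional, so Lemma 1 gives $E(M_t\mid X_1,\dots,X_t)=n'/n$. By Lemma 2,

$$
\frac{n'}{n}\,(R_\tau-\lambda W_\tau)=E\sum_{t=1}^{\tau}a^{t-1}M_t(X_t-\lambda)\le-\delta. \tag{4}
$$

(ii) *Suppose $n=n'$ and $\alpha<\alpha'$.* Let $Y$ start from $(\alpha,\alpha')$ and $Z$ from $(0,n-\alpha')$. Then $M$ starts from $(\alpha',n)$, and $X_t\le M_t$ because $Z\equiv0$. Given $Y$, $\tau$ is a stopping time of $M$, so by (2)

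$$
R_\tau-\lambda W_\tau\le E\sum_{t=1}^{\tau}a^{t-1}(M_t-\lambda)-E(M_1-X_1)\le-\frac{\alpha'-\alpha}{n}.
$$

In both cases $R_\tau-\lambda W_\tau\le-\varepsilon$ for some $\varepsilon>0$ not depending on $\tau$. Dividing by $W_\tau$ gives $\nu(\alpha,n)\le\lambda-(1-a)\varepsilon$. □

In case (i), $P(M_1=1,M_2=0)=n'(n-n')/\{n(n+1)\}$. Substitution in (4) gives the following bound.

COROLLARY 1. *For fixed $p\in(0,1)$, the learning component $\ell(n)=\nu(pn,n)-p$ satisfies*

$$
0<\ell(n)\le\Big\{1-(1-a)^2\,\frac{n-n'}{n+1}\Big\}\,\ell(n'),\qquad n>n'.
$$

**3. Sampling processes with continuous distributions.** The states are now pairs $x=(\Sigma,n)$ with $n>0$. The next observation $X$ has a continuous distribution function $F(\cdot\mid x)$, and moves the state to $(\Sigma+X,n+1)$. We allow $0\le a\le1$. For $x'=(\Sigma',n')$, write $x\preceq x'$ if $\Sigma/n\le\Sigma'/n'$ and $n\ge n'$.

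Following GW, couple the processes from $x$ and $x'$ through their quantiles. That is, take independent uniform variables $U_t$ and put

$$
X_t=F^{-1}(U_t\mid x_{t-1}),\qquad X'_t=F^{-1}(U_t\mid x'_{t-1}),
$$

with partial sums $S_t$ and $S'_t$. By continuity $U_t=F(X'_t\mid x'_{t-1})$, so a stopping time of $X$ is also one of $X'$. The hypotheses are these:

(A) Whenever $x\preceq x'$, we have $S'_t\ge S_t$ on the event that $S_i\ge i\Sigma/n$ for all $i\le t$.

(B) $r(y)\le r(y')$ whenever $y\preceq y'$.

(C) $\sup_tE|r(x_t)|<\infty$ for every initial state.

Here (A) and (C) are conditions 1 and 5 of GW. Their conditions 2 and 3 say that $r$ is nonincreasing in $n$ for fixed $\Sigma/n$ and increasing in $\Sigma$, and together give (B). Their condition 4, that the index is finite, is not needed.

THEOREM 2 (GW, Theorem 3). *Under* (A)–(C), *$x\preceq x'$ implies $\nu(x)\le\nu(x')$.*

Fix $x'$, and put $D=\{y:y\preceq x'\}$ and $\lambda=\nu(x')$, which we may assume finite. We compare each excursion from $D$ with a fresh copy of the process from $x'$, a device akin to the restart interpretation of the index due to Katehakis and Veinott (1987).

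LEMMA 3. *Let $x\in D$ and $\sigma=\inf\{t\ge1:x_t\in D\}$. For every bounded stopping time $\tau$,*

$$
E\sum_{0\le t<\tau\wedge\sigma}a^t\{r(x_t)-\lambda\}\le0 .
$$

PROOF. Put $p=\Sigma'/n'$, so that $\Sigma\le pn$. For $1\le t<\sigma$ we have $\Sigma+S_t>p(n+t)$, and hence $S_t>pt\ge t\Sigma/n$. For these $t$, (A) gives $S'_t\ge S_t$, and

$$
0<\frac{\Sigma+S_t}{n+t}-p\le\frac{S_t-pt}{n+t}\le\frac{S'_t-pt}{n'+t}=\frac{\Sigma'+S'_t}{n'+t}-p .
$$

Thus $x_t\preceq x'_t$ for $0\le t<\sigma$. By (B), the sum in the lemma is at most the same sum for the primed process, whose expectation is at most $0$ by (1). □

PROOF OF THEOREM 2. By dominated convergence it suffices to show that $R_\tau-\lambda W_\tau\le0$ for bounded $\tau$. Let $\sigma_s=\inf\{t>s:x_t\in D\}$. Since $x_0\in D$, cutting the path at its visits to $D$ gives

$$
R_\tau-\lambda W_\tau=\sum_{s\ge0}E\Big[I\{s<\tau,\ x_s\in D\}\sum_{s\le t<\tau\wedge\sigma_s}a^t\{r(x_t)-\lambda\}\Big].
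$$

Condition the $s$th term on $X_1,\dots,X_s$ and apply Lemma 3 from the state $x_s$. This shows that every term is at most $0$. □

For a *target process*, $a=1$ and sampling ends, with the only reward, at $\zeta=\inf\{t:X_t>L\}$. Thus $r(y)=1-F(L\mid y)$, and for bounded $\tau\le\zeta$ we have $R_\tau=P(\zeta=\tau)$ and $W_\tau=E\tau$. The next result corresponds to Corollary 2 of GW.

COROLLARY 2. *Theorem 2 holds for target processes. In this case* (B) *is needed only when $y$ is attainable from $x$, and $y'$ from $x'$, with no observation above $L$.*

PROOF. Only the last sentence of the proof of Lemma 3 changes. Put $\rho=\tau\wedge\sigma$, where $\tau\le\zeta$, and let $\zeta'$ be the time at which the primed process reaches the target. Suppose that $\zeta=\rho$ and $\zeta'\ge\zeta$. At $t=\zeta-1$ we have $x_t\preceq x'_t$, so $F(L\mid x'_t)\le F(L\mid x_t)<U_\zeta$, and $\zeta'=\zeta$. Hence $\zeta=\rho$ implies $\zeta'\le\rho$, and

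$$
P(\zeta=\rho)\le P(\zeta'\le\rho)\le\lambda E(\rho\wedge\zeta')\le\lambda E\rho .
$$

This is the conclusion of Lemma 3, which the proof of Theorem 2 uses only at states visited before time $\zeta$. □

EXAMPLE (Normal reward process). Let the observations be normal with unit variance and a mean $\theta$ whose prior is normal with mean $\Sigma/n$ and variance $1/n$. Then $r(x_t)$ is the posterior mean of $\theta$, so (B) and (C) hold. To check (A), write

$$
d_t=r(x_t)-r(x_0)=\frac{S_t-t\Sigma/n}{n+t}=\sum_{i=1}^t\frac{\Phi^{-1}(U_i)}{\{(n+i-1)(n+i)\}^{1/2}},
$$

where $\Phi$ is the standard normal distribution function, and define $d'_t$ likewise. The $i$th increment of $d'$ is $h_i$ times that of $d$, where

$$
h_i=\Big\{\frac{(n+i-1)(n+i)}{(n'+i-1)(n'+i)}\Big\}^{1/2}
$$

is nonincreasing in $i$ and at least $(n+i)/(n'+i)$. If $d_1,\dots,d_t\ge0$, summation by parts gives $d'_t\ge h_td_t$. Hence $S'_t-t\Sigma'/n'\ge S_t-t\Sigma/n$, and (A) follows. The learning component of a normal reward process is therefore nonincreasing in $n$ for a fixed mean.

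**4. A related inequality.** The interleaving argument also applies when the rows of the table are not proportional. Return to Bernoulli processes with $0<a<1$, write $\beta=n-\alpha$, and measure the learning component by the odds ratio between the index and the mean,

$$
Q(\alpha,\beta)=\frac{\nu(\alpha,n)}{1-\nu(\alpha,n)}\cdot\frac{\beta}{\alpha}.
$$

Suppose that $\alpha'\le\alpha$ and $\beta'\le\beta$, with $n'=\alpha'+\beta'<n$. Let $Y$ start from $(\alpha',n')$ and $Z$ from $(\alpha-\alpha',n-n')$. With $\lambda=\nu(\alpha',n')$, Lemmas 1 and 2 give

$$
\frac{\alpha'}{\alpha}(1-\lambda)R_\tau-\frac{\beta'}{\beta}\,\lambda\,(W_\tau-R_\tau)\le-\delta .
$$

Dividing by $W_\tau$ and taking the supremum over $\tau$, we obtain $Q(\alpha,\beta)<Q(\alpha',\beta')$. On this scale every observation, whether a success or a failure, strictly reduces the learning component.

Lemma 2 relies on geometric discounting to convert a delay into a chance of stopping. The method therefore does not settle the finite-horizon conjecture of Berry (1972) discussed in GW.
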